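# A Dichotomy for Strict and Single-Target Reachability Hyperproperties under Memoryless Non-probabilistic Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperPCTL model checking on Markov decision processes (MDPs) becomes decidable when only memoryless non-probabilistic schedulers are allowed. Ábrahám, Bartocci, Bonakdarpour and Dobe showed that, with one universal scheduler quantifier, this restricted problem is coNP-complete for some formula. We determine which formulas are hard within a large class. Its formulas quantify universally over one scheduler and over initial states, constrain reachability probabilities by polynomial inequalities, and either use only strict inequalities or mention only one target. For each such formula, the problem is in P if the restriction never hides a counterexample with rational probabilities, and it is coNP-complete otherwise. For the linear formulas of the class, the restricted problem is therefore tractable exactly when the restriction never changes the verdict, unless P = NP. In particular, it is coNP-complete to check that two states reach a target with equal probability under all memoryless non-probabilistic schedulers. On terminating MDPs this check is in P, while equality up to a fixed tolerance remains coNP-complete. Deciding which side of the dichotomy a formula lies on is at least as hard as Hilbert's tenth problem over the rationals.

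## 1 Introduction

*Probabilistic hyperproperties* relate the probabilities of events in several executions of a system. A typical requirement is that the probability of a public outcome does not depend on a secret. Ábrahám, Bartocci, Bonakdarpour and Dobe [1] express such requirements for *Markov decision processes* (MDPs) in the logic HyperPCTL, which quantifies over schedulers and states. Their introductory example for MDPs is

$$
\forall\hat\sigma.\,\forall \hat s(\hat\sigma).\,\forall \hat s'(\hat\sigma).\ (\mathit{init}_{\hat s}\wedge \mathit{init}_{\hat s'})\Rightarrow \mathbb P(\Diamond a_{\hat s})=\mathbb P(\Diamond a_{\hat s'}). \tag{1}
$$

They prove that model checking is undecidable, and they recover decidability by admitting only *memoryless non-probabilistic* (MD) schedulers. Later tools work under the same restriction [2, 8]. With a single scheduler quantifier, the restricted problem is NP-complete or coNP-complete, depending on the quantifier [1, Theorem 2], and it is solved by an SMT encoding.

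The restriction can change the meaning of a formula. In Fig. 1, an MD scheduler takes the same action in $u$ whether the execution began in $s$ or in $s'$, so (1) holds. A scheduler that remembers the previous state can lead $s$ to $a$ and keep $s'$ away from it, so (1) fails in the unrestricted semantics.

```
{init}  s  ---> r  ---+         +--α--> {a}  (absorbing)
                      +--> u ---+
{init}  s' ---> r' ---+         +--β--> { }  (absorbing)
```
**Fig. 1.** Example MDP. All transitions have probability 1.

The hardness proof in [1] uses one specially designed formula, which compares two executions step by step. It leaves open whether formula (1), or other formulas of practical interest, could be checked over MD schedulers in polynomial time. One would hope for formulas where the restriction both excludes unrealistic schedulers and permits an efficient algorithm.

We show that, in a large class, no such formula exists unless P = NP. We consider *reachability formulas*. They quantify universally over one scheduler and any number of initial states, and their body is a Boolean combination of polynomial inequalities between reachability probabilities. We assume that all inequalities are strict or that there is only one target. A formula is *sensitive* if some MDP satisfies it over MD schedulers but violates it, with rational probabilities, under another scheduler. Our main result is that every sensitive formula is coNP-complete to check over MD schedulers, and that every other formula can be checked in polynomial time. A single example such as Fig. 1 is thus a hardness proof.

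The central step shows that sensitivity always has a witness with one nondeterministic state, visited at most once. For strict formulas, we replace this state by a gadget in which an MD scheduler can imitate memory exactly when a given Boolean formula is satisfiable. We also prove two limits of the dichotomy. Formula (1) becomes tractable on terminating MDPs, and recognizing sensitive formulas is at least as hard as Hilbert's tenth problem over $\mathbb Q$.

The closest work is that of Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges [11, 12] on linear relations between reachability probabilities. Over unrestricted schedulers, their algorithms run in polynomial time for each fixed formula. Over MD schedulers, they prove NP-hardness for several exact and approximate equalities. They also identify tractable cases in which the two semantics agree. For linear formulas, our contribution is the converse: within our class, agreement is the only source of tractability. We also prove hardness for the comparisons that Table 1 of [11] places only in NP.

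Hardness over MD schedulers was known earlier for PCTL synthesis [3] and for multi-objective queries [6, 7], where the specification is part of the input. We know of no earlier formula-by-formula classification. Our gadgets build on two existing ideas. Tsitsiklis [15] encodes satisfiability by the existence of two disjoint recurrent classes, and paths that block literals are familiar from disjoint-path problems [10]. Our result for terminating MDPs is related to the algorithms of Kiefer and Tang [13] for trace inequivalence under memoryless schedulers.

*Organization.* Section 2 fixes notation. Section 3 defines the formulas and states the dichotomy, and Section 4 applies it. Section 5 gives the polynomial-time algorithms, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Definition 1.** An *MDP* $\mathcal M=(S,\mathit{Act},\mathbf P,\mathsf{AP},L)$ consists of:

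- finite sets $S$ of states, $\mathit{Act}$ of actions and $\mathsf{AP}$ of propositions;
- for each state $s$, a nonempty set of enabled actions $\alpha$, each with a distribution $\mathbf P(s,\alpha,\cdot)$ on $S$ whose entries are rational;
- a labeling $L:S\to 2^{\mathsf{AP}}$. ■

A state is *initial* if it is labeled $\mathit{init}$. It is *nondeterministic* if it enables several actions, and *absorbing* if every enabled action stays in it.

**Definition 2.** A *scheduler* maps each nonempty finite sequence of states to a distribution on the actions enabled in its last state. It is *MD* if it always picks a single action that depends only on the last state. ■

These schedulers have the same behaviors as the machines with countably many modes used in [1]. We write $\Pr^\sigma_s(\Diamond a)$ for the probability of visiting a state labeled $a$ when starting in $s$ under $\sigma$. An MDP is *terminating* if, from every state and under every scheduler, an absorbing state is reached almost surely.

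We use two standard facts [4, Chapter 10]. First, reachability probabilities in a finite Markov chain with rational transitions are rational and computable in polynomial time. Second, for each proposition $a$, one MD scheduler minimizes $\Pr^\sigma_s(\Diamond a)$ over all schedulers for all states $s$ at once, and another maximizes it. Both are computable in polynomial time.

We write $\mathcal M\models\varphi$ for satisfaction over all schedulers and $\mathcal M\models_{\rm md}\varphi$ for satisfaction over MD schedulers. For a fixed formula $\varphi$, the problem $\mathrm{MC}(\varphi)$ asks whether a given MDP $\mathcal M$ satisfies $\mathcal M\models_{\rm md}\varphi$.

## 3 Reachability Formulas and Their Complexity

### 3.1 Syntax and Semantics

**Definition 3.** A *reachability formula* is a HyperPCTL formula

$$
\varphi=\forall\hat\sigma.\,\forall\hat s_1(\hat\sigma)\ldots\forall\hat s_k(\hat\sigma).\ (\mathit{init}_{\hat s_1}\wedge\dots\wedge\mathit{init}_{\hat s_k})\Rightarrow\psi ,
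$$

where $\psi$ is a Boolean combination of propositions $b_{\hat s_i}$ and comparisons $e<e'$. The expressions $e,e'$ are polynomials with rational coefficients in terms $\mathbb P(\Diamond a_{\hat s_i})$. Here $a$ ranges over a nonempty set $A\subseteq\mathsf{AP}\setminus\{\mathit{init}\}$ of *targets*. The formula is

- *strict* if $\psi$ is built by $\wedge$ and $\vee$ from propositions, negated propositions and unnegated comparisons;
- *single-target* if $|A|=1$;
- *linear* if all its polynomials have degree at most one. ■

Strict formulas may use $<$, $>$ and $\ne$. Single-target formulas may also use $\le$, $\ge$ and $=$. Purely existential formulas are handled by negation. In particular, the negations of strict formulas include the existential formulas whose body combines equations and non-strict inequalities by $\wedge$ and $\vee$.

The *value* of $s$ under $\sigma$ is the vector $\mathrm{val}^\sigma(s)=(\Pr_s^\sigma(\Diamond a))_{a\in A}$. A *profile* is a pair $(\ell,x)$ with $\mathit{init}\in\ell\subseteq\mathsf{AP}$ and $x\in[0,1]^A$, such that $x_a=1$ for all $a\in\ell\cap A$. It is *rational* if $x$ is. The body $\psi$ is a condition on $k$-tuples of profiles.

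A set of profiles is *good* if every $k$-tuple from it, with repetitions allowed, satisfies $\psi$. Put

$$
\mathrm{Prof}(\sigma)=\{(L(s),\mathrm{val}^\sigma(s)) : s\text{ initial}\}.
$$

Under the semantics of [1], $\mathcal M\models\varphi$ holds iff $\mathrm{Prof}(\sigma)$ is good for every scheduler $\sigma$. Likewise, $\mathcal M\models_{\rm md}\varphi$ holds iff it is good for every MD scheduler.

### 3.2 Sensitivity

**Definition 4.** A reachability formula $\varphi$ is *sensitive* if there is an MDP $\mathcal M\models_{\rm md}\varphi$ with a scheduler $\sigma$ such that some $k$-tuple of rational profiles from $\mathrm{Prof}(\sigma)$ violates $\psi$. ■

Rationality matters for nonlinear formulas. The body $\mathbb P(\Diamond a_{\hat s})^2\neq 1/2$ holds under every MD scheduler of every MDP, so it is trivial to check, although a probabilistic scheduler can violate it.

The MDP in Definition 4 may have many nondeterministic states, and the scheduler may need infinite memory. It turns out that MDPs shaped like Fig. 1 are enough.

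**Definition 5.** A *switch* is an MDP with four kinds of states:

- initial states, each with one action, which leads to relays and absorbing states;
- *relays*, each with one action, which leads to $u$ with probability 1;
- one unlabeled state $u$, whose actions lead to absorbing states;
- absorbing states.

Relays and absorbing states are labeled with subsets of $A$. A *routing* $\rho$ assigns an action of $u$ to each relay. We identify it with the scheduler that plays $\rho(r)$ when $u$ is entered from $r$. A switch *separates* $\varphi$ if it satisfies $\varphi$ over MD schedulers but $\mathrm{Prof}(\rho)$ is not good for some routing $\rho$. ■

**Theorem 1.** *A strict or single-target reachability formula $\varphi$ is sensitive iff some switch separates it. If $\varphi$ is also linear, it is sensitive iff some MDP has $\mathcal M\models_{\rm md}\varphi$ and $\mathcal M\not\models\varphi$.*

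### 3.3 The Dichotomy

**Theorem 2.** *Let $\varphi$ be a strict or single-target reachability formula.*

1. *If $\varphi$ is not sensitive, then $\mathrm{MC}(\varphi)$ is in P.*
2. *If $\varphi$ is sensitive, then $\mathrm{MC}(\varphi)$ is coNP-complete, even when numerators and denominators are written in unary. If $\varphi$ is strict, this holds already for terminating MDPs.*

Our gadget for strict formulas simulates a nondeterministic state only up to a small error. In an MDP with cycles, such errors could accumulate and change reachability probabilities completely. Theorem 1 removes this obstacle, because an execution of a switch passes through $u$ at most once.

Although every formula in the class falls on one side of the dichotomy, it can be difficult to tell which.

**Theorem 3.** *From a polynomial $f$ with integer coefficients one can compute a single-target reachability formula that is sensitive iff $f$ has a rational zero.*

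Recent preprints show that no algorithm decides whether an integer polynomial has a rational zero [14, 5]. By that result, sensitivity is undecidable, and so is the question whether $\mathrm{MC}(\varphi)$ is in P, unless P = NP. Nothing else in this paper depends on those preprints.

## 4 Applications of the Dichotomy

*Scheduler-specific observational determinism* asks that initial states with different secrets produce each public outcome with the same probability [1, Section 4]. Formula (1) is its basic form. It is single-target and Fig. 1 separates it, so it is coNP-complete over MD schedulers. The same holds when only initial states with different secrets are compared: mark $s$ in Fig. 1 with the secret.

For a fixed rational $0<\varepsilon\le1$, the tolerant requirement

$$
|\mathbb P(\Diamond a_{\hat s})-\mathbb P(\Diamond a_{\hat s'})|<\varepsilon \tag{2}
$$

is strict, and Fig. 1 separates it too. It is therefore coNP-complete even on terminating MDPs.

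*Probabilistic conformance* asks in [1] for a scheduler that realizes a fair die, that is, one under which six targets each have probability $1/6$. The negated requirement is strict. It is separated by a switch with six equally likely relays and one action for each face. So the existence of a conforming MD scheduler in a given terminating MDP is NP-complete. Corollary 1 below shows that even a very rough approximation is hard.

*Trade-offs between targets* show how fine the boundary is. Consider the body

$$
\mathbb P(\Diamond a_{\hat s})>c\ \vee\ \mathbb P(\Diamond b_{\hat s})>1/2 .
$$

For $c=0$ it is tractable. A counterexample avoids $a$ altogether, and among the schedulers that do so, an MD scheduler minimizes the probability of $b$ (see Section 5).

For every rational $0<c<1$ it is coNP-complete. A switch can have the two MD values $(\min(2c,1),0)$ and $(0,1)$, while a routing of two equally likely relays attains their midpoint.

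For $c=0$ it also becomes coNP-complete if the second disjunct refers to a second state variable $\hat s'$. To see this, label the lower absorbing state of Fig. 1 with $b$.

The reductions behind Theorem 2 give the following sharper statements.

**Corollary 1.** *Fix a rational $0<\varepsilon<1$. Schedulers below are MD.*

1. *For a terminating MDP with states $s,s'$, it is NP-hard to distinguish the case that some scheduler gives $\Pr^\sigma_s(\Diamond a)-\Pr^\sigma_{s'}(\Diamond a)=1$ from the case that all schedulers keep these probabilities within $\varepsilon$ of each other.*
2. *Let $\varepsilon<5/6$. For a terminating MDP with a start state and six absorbing outcomes, it is NP-hard to distinguish the case that some scheduler realizes an exactly fair die from the case that every scheduler gives some outcome probability at least $1-\varepsilon$.*
3. *Let $\bowtie$ be $\ge$, $>$, $\neq$, or "differs by more than $\varepsilon$ from". The problems*
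$$\exists\sigma.\ \Pr\nolimits^\sigma_s(\Diamond a)\bowtie\Pr\nolimits^\sigma_{s'}(\Diamond a)\qquad\text{and}\qquad\exists\sigma.\ \Pr\nolimits^\sigma_s(\Diamond a)\bowtie\Pr\nolimits^\sigma_s(\Diamond b)$$
*are strongly NP-complete.*

The third item covers the entries of [11, Table 1] that are listed without a lower bound.

## 5 Model Checking in Polynomial Time

For a state $s$ and a set $J\subseteq A$, let $\Sigma_J(s)$ be the set of schedulers under which every target in $J$ has probability zero from $s$. Let $Z_J$ be the greatest set of states such that each member has no label from $J$ and has an action whose successors all lie in $Z_J$. It is computed by repeated deletion of states.

The states visited from $s$ with positive probability under a scheduler in $\Sigma_J(s)$ form a set with this property, so they lie in $Z_J$. Hence $\Sigma_J(s)$ is nonempty iff $s\in Z_J$. From $s$, its members behave exactly like the schedulers of the sub-MDP on $Z_J$ that keeps the actions staying in $Z_J$. By Section 2, each coordinate of $\mathrm{val}^\sigma(s)$ is therefore minimized and maximized over $\Sigma_J(s)$ by MD schedulers that can be found in polynomial time.

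**Algorithm 1.** *Input:* an MDP $\mathcal M$.

1. For each initial state $s$, each $J\subseteq A$ with $\Sigma_J(s)\ne\emptyset$, and each $a\in A$, compute two MD schedulers that minimize and maximize $\Pr^\sigma_s(\Diamond a)$ over $\Sigma_J(s)$.
2. Let $W(s)$ be the set of vectors $\mathrm{val}^\sigma(s)$ for the schedulers computed for $s$.
3. Accept iff $W(\mathcal M)=\{(L(s),w): s\text{ initial},\ w\in W(s)\}$ is good.

The set $W(\mathcal M)$ has at most $|S|\,|A|\,2^{|A|+1}$ members, so the algorithm runs in polynomial time for a fixed formula. Appendix B shows that it decides $\mathrm{MC}(\varphi)$ in the first case of Theorem 2. These formulas need neither the self-composition nor the SMT encoding of [1].

For single-target formulas, our reduction produces MDPs that need not terminate. This cannot be avoided unless P = NP.

**Theorem 4.** *Given a terminating MDP, states $s,s'$ and a proposition $a$, one can decide in polynomial time whether $\Pr^\sigma_s(\Diamond a)=\Pr^\sigma_{s'}(\Diamond a)$ for all MD schedulers $\sigma$.*

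On terminating MDPs, the exact requirement (1) is thus in P, while its relaxation (2) is coNP-complete.

## 6 Conclusion and Future Work

We determined, for strict and for single-target reachability formulas, when the coNP bound of [1] can be improved to polynomial time. Unless P = NP, this is possible exactly when the restriction to MD schedulers hides no counterexample with rational probabilities. The tractable formulas need only a few classical reachability computations per initial state.

We have not classified formulas that combine several targets with non-strict comparisons. Theorem 4 indicates that exact equalities can be tractable for algebraic reasons, so the criterion may differ there. Until operators, nested probabilities, events that involve several executions at once, and multiple scheduler quantifiers also remain to be classified.

## Appendix A. Proof of Theorem 1

A routing is a scheduler with rational values. So a formula that is separated by a switch is sensitive. Clearly, a sensitive formula has an MDP on which the two semantics differ.

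For the converse directions, we assume throughout this appendix that **$\varphi$ is strict or single-target and that no switch separates it.**

For a rational vector $x\in[0,1]^A$, we say that an action *emits* $x$ if, for each $B\subseteq A$, it moves to an absorbing state labeled $B$ with probability

$$\prod_{a\in B}x_a\prod_{a\in A\setminus B}(1-x_a).$$

Such an action reaches each target $a$ with probability $x_a$. The *support* of a vector is the set of its nonzero coordinates. Distances are taken in the maximum norm.

### A.1 Maximal Good Sets

There are countably many rational profiles, and goodness depends only on subsets of size at most $k$. By adding profiles one at a time whenever possible, we can extend any good set of rational profiles to a maximal one.

**Lemma 1.** *Let $F$ be a maximal good set of rational profiles. Fix $\ell$ and let $K=\{x:(\ell,x)\in F\}$.*

*(a) $K$ is closed under rational convex combinations.*

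*(b) If $x,x'\in K$ have the same support and $z_a\in\{x_a,x'_a\}$ for all $a$, then $z\in K$.*

*Proof.* We first establish the following rule.

> $(*)$ If a switch has $\mathrm{Prof}(\sigma)\subseteq F$ for all MD schedulers $\sigma$, then $\mathrm{Prof}(\rho)\subseteq F$ for all routings $\rho$.

Take a $k$-tuple from $F\cup\mathrm{Prof}(\rho)$. For each entry $(\ell',x)$ that belongs to $F$, add to the switch an initial state labeled $\ell'$ whose action emits $x$. All MD profiles of the enlarged switch lie in $F$, so it satisfies $\varphi$ over MD schedulers. It does not separate $\varphi$, so its profiles under $\rho$ form a good set. That set contains all entries of the tuple. Hence $F\cup\mathrm{Prof}(\rho)$ is good, and maximality gives $(*)$.

(a) Let $x,x'\in K$ and let $\lambda\in[0,1]$ be rational. Take one initial state, labeled $\ell$, that enters two unlabeled relays with probabilities $\lambda$ and $1-\lambda$. Give $u$ two actions, emitting $x$ and $x'$. The MD values are $x$ and $x'$, and a routing has value $\lambda x+(1-\lambda)x'$. Apply $(*)$.

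(b) Let $B$ be the common support and let $n=|B|$. We may assume $n\ge1$. Choose an integer $T$ such that $\delta=1/T$ satisfies $0<n\delta<\min(x_a,x'_a)$ for all $a\in B$.

*Local step.* Suppose that $v,w\in K$ have support $B$, and that $v_a,w_a>n\delta$ and $|v_a-w_a|\le\delta$ for all $a\in B$. We show that $K$ contains every vector that agrees in each coordinate with $v$ or with $w$.

Put $m_a=\max(v_a,w_a)$. Build a switch with one initial state labeled $\ell$. For each $a\in B$, this state moves with probability $\delta$ to a relay $r_a$ labeled $B\setminus\{a\}$. With the remaining probability $1-n\delta$, it emits the vector with coordinates $(m_a-n\delta)/(1-n\delta)$ on $B$ and $0$ elsewhere.

Give $u$ two actions. They emit the vectors $p^v$ and $p^w$ that vanish outside $B$ and satisfy

$$
p^v_a=1-\frac{m_a-v_a}{\delta},\qquad p^w_a=1-\frac{m_a-w_a}{\delta}\qquad(a\in B).
$$

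All these coordinates lie in $[0,1]$.

Let $a\in B\setminus\ell$. Every relay other than $r_a$ already carries $a$. If $r_a$ is routed to an action emitting $p$, then $a$ is reached with probability

$$
(m_a-n\delta)+(n-1)\delta+\delta p_a .
$$

This equals $v_a$ for $p=p^v$ and $w_a$ for $p=p^w$. Targets in $\ell$ have probability $1=v_a=w_a$, and targets outside $B$ have probability $0$. So the MD values are $v$ and $w$, while a routing chooses between them separately in each coordinate. Rule $(*)$ completes the local step.

*Global step.* For $t\in\{0,\dots,T\}^B$, let $g(t)$ vanish outside $B$ and put

$$g(t)_a=x_a+\frac{t_a}{T}(x'_a-x_a)\qquad(a\in B).$$

We prove $g(t)\in K$ by induction on the spread $\max t-\min t$. Spread zero is covered by (a).

Otherwise, obtain $t'$ from $t$ by lowering all maximal entries by one, and obtain $t''$ from $t$ by raising all minimal entries by one. Both have smaller spread, so $g(t'),g(t'')\in K$. Moreover, $|t'_a-t''_a|\le1$ and $t_a\in\{t'_a,t''_a\}$ for all $a\in B$. The local step gives $g(t)\in K$.

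Finally, $z=g(t)$ for some $t\in\{0,T\}^B$. ■

### A.2 From Extremal Values to All Values

Suppose $\Sigma_J(s)\ne\emptyset$. Let $\mathrm{Box}_J(s)$ be the set of vectors $z$ with support exactly $A\setminus J$ such that, for all $a\in A\setminus J$,

$$
\min_{\sigma\in\Sigma_J(s)}\Pr\nolimits^\sigma_s(\Diamond a)\ \le\ z_a\ \le\ \max_{\sigma\in\Sigma_J(s)}\Pr\nolimits^\sigma_s(\Diamond a).
$$

For every scheduler $\sigma$, the value $\mathrm{val}^\sigma(s)$ lies in $\mathrm{Box}_J(s)$, where $J$ is its set of zero coordinates. Let $\mathrm{Box}(\mathcal M)$ be the set of rational profiles $(L(s),z)$ with $s$ initial and $z\in\mathrm{Box}_J(s)$ for some $J$. It contains every rational profile that any scheduler of $\mathcal M$ produces.

**Lemma 2.** *If the set $W(\mathcal M)$ of Algorithm 1 is good, then so is $\mathrm{Box}(\mathcal M)$.*

*Proof.* We first choose a maximal good set $F$ of rational profiles. If $\varphi$ is single-target, take any such set containing $W(\mathcal M)$.

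Otherwise $\varphi$ is strict, so $\psi$ is an open condition on values once the labels are fixed. Since $W(\mathcal M)$ is finite, there is a rational $0<\eta<1$ such that the rational profiles within distance $\eta$ of an equally labeled member of $W(\mathcal M)$ form a good set. Let $F$ contain this set.

Let $s$ be initial and let $z\in\mathrm{Box}_J(s)$ be rational. Put $K=\{x:(L(s),x)\in F\}$. We show $z\in K$. If $J=A$, then $z=0\in W(s)$. Assume $J\neq A$.

For each $a\in A\setminus J$, the set $W(s)$ contains vectors $w^-$ and $w^+$ that vanish on $J$ and satisfy $w^-_a\le z_a\le w^+_a$. If there is only one target, Lemma 1(a) gives $z\in K$.

In the strict case, replace every zero coordinate of $w^-$ and $w^+$ outside $J\cup\{a\}$ by $\eta$. The resulting vectors still lie in $K$. By Lemma 1(a), a convex combination of them is a vector $w^{(a)}\in K$ with $w^{(a)}_a=z_a$. Since $z_a>0$, its support is exactly $A\setminus J$.

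All vectors $w^{(a)}$ thus have the same support. Repeated use of Lemma 1(b) assembles $z$ from them, one coordinate at a time. Hence $\mathrm{Box}(\mathcal M)\subseteq F$. ■

### A.3 From Switches to Arbitrary MDPs

**Lemma 3.** *If $\mathcal M\models_{\rm md}\varphi$, then $\mathrm{Box}(\mathcal M)$ is good.*

*Proof.* We use induction on the number of nondeterministic states. By Lemma 2, it suffices to show that $W(\mathcal M)$ is good. So let $s_1,\dots,s_k$ be initial states and let $\sigma_1,\dots,\sigma_k$ be MD schedulers. We must show that $\psi$ holds for the tuple

$$
\big(L(s_i),\mathrm{val}^{\sigma_i}(s_i)\big)_{i=1,\dots,k}. \tag{3}
$$

If no state is nondeterministic, all $\sigma_i$ coincide and the hypothesis gives this directly.

Otherwise, fix a nondeterministic state $v$. For $i,c\in\{1,\dots,k\}$, let $\tau_{i,c}$ be the scheduler that follows $\sigma_i$ before the first visit to $v$ and follows $\sigma_c$ from that visit on. Its values are rational, and $\tau_{i,i}=\sigma_i$.

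Build a switch with initial states $\tilde s_1,\dots,\tilde s_k$, where $\tilde s_i$ is labeled $L(s_i)$. To define its transitions, consider an execution of $\mathcal M$ from $s_i$ under $\sigma_i$. For each $B\subseteq A$:

- $\tilde s_i$ moves to a relay $r_{i,B}$ labeled $B$ with the probability that the execution visits $v$ and sees exactly the targets $B$ strictly before its first visit;
- $\tilde s_i$ moves to an absorbing state labeled $B$ with the probability that the execution never visits $v$ and sees exactly the targets $B$.

These probabilities are rational, as one sees by recording in the Markov chain which targets have been seen. The state $u$ has actions $1,\dots,k$, and action $c$ emits $\mathrm{val}^{\sigma_c}(v)$.

Splitting executions at their first visit to $v$ shows the following: if all relays $r_{i,B}$ of $\tilde s_i$ are routed to $c$, then $\tilde s_i$ has value $\mathrm{val}^{\tau_{i,c}}(s_i)$.

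Fix $c$, and obtain $\mathcal M_c$ from $\mathcal M$ by deleting all actions of $v$ except $\sigma_c(v)$. Then $\mathcal M_c\models_{\rm md}\varphi$, and $\mathcal M_c$ has fewer nondeterministic states. By induction, $\mathrm{Box}(\mathcal M_c)$ is good. Each $\tau_{i,c}$ is a scheduler of $\mathcal M_c$. So the profiles of the switch under the MD choice $c$ lie in $\mathrm{Box}(\mathcal M_c)$ and form a good set.

This holds for every $c$, so the switch satisfies $\varphi$ over MD schedulers. It does not separate $\varphi$, so the routing $r_{i,B}\mapsto i$ also yields a good set. This set consists of the entries of (3). ■

### A.4 Completing the Proof

Let $\mathcal M\models_{\rm md}\varphi$. By Lemma 3, every tuple of rational profiles produced by schedulers of $\mathcal M$ satisfies $\psi$. So $\varphi$ is not sensitive.

Now let $\varphi$ also be linear, and suppose that some scheduler violates $\psi$ at initial states $s_1,\dots,s_k$, possibly with irrational values. Then some product $\prod_i\mathrm{Box}_{J_i}(s_i)$ contains a violating tuple. The violating tuples in this product form a nonempty finite Boolean combination of rational half-spaces. Such a set contains a rational point, which contradicts Lemma 3. Hence $\mathcal M\models\varphi$. ■

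## Appendix B. Proof of Theorem 2

### B.1 Upper Bounds

Suppose that $\varphi$ is not sensitive. Then no switch separates it, and the lemmas of Appendix A apply.

If $\mathcal M\models_{\rm md}\varphi$, then $\mathrm{Box}(\mathcal M)$ is good by Lemma 3. So is its subset $W(\mathcal M)$, and Algorithm 1 accepts. Conversely, if the algorithm accepts, then $\mathrm{Box}(\mathcal M)$ is good by Lemma 2. It contains $\mathrm{Prof}(\sigma)$ for every MD scheduler $\sigma$, so $\mathcal M\models_{\rm md}\varphi$. This proves part 1.

For every reachability formula, $\mathrm{MC}(\varphi)$ is in coNP. A violation is certified by an MD scheduler and $k$ initial states, and their values can be computed in polynomial time.

### B.2 The Satisfiability Problem

For the lower bounds we reduce from SAT. An instance is a formula $\Phi=C_1\wedge\dots\wedge C_d$ with $d\ge1$ nonempty clauses over variables $y_1,\dots,y_n$. We construct an MDP that violates $\varphi$ over MD schedulers iff $\Phi$ is satisfiable.

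### B.3 Mapping for Strict Formulas

**Lemma 4.** *Fix a switch whose state $u$ has actions $1,\dots,N$ with $N\ge2$, a routing $\rho$, and a rational $0<\eta<1$. From $\Phi$ one can construct in polynomial time a terminating MDP $\mathcal M_\Phi$ with the same labeled initial states, and with polynomially bounded denominators, such that:*

1. *if $\Phi$ is satisfiable, some MD scheduler gives the initial states exactly their values under $\rho$;*
2. *if $\Phi$ is unsatisfiable, then for every MD scheduler there is an action $c$ of $u$ such that the values of all initial states are within $\eta$ of their values in the switch under the MD choice $c$.*

To construct $\mathcal M_\Phi$, put

$$
D=N(n+d),\qquad R=ND^N,\qquad \delta=\frac{\eta}{2R}.
$$

Delete $u$ and add the following unlabeled states.

- *(Hubs)* There are states $h_1,\dots,h_N$. Each relay $r$ now leads to $h_{\rho(r)}$.
- *(Literal states)* For each pair $i<j$ and each literal $\lambda$, a state $\lambda^{ij}$ has two actions, leading to $h_i$ and to $h_j$.
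- *(Variable states)* For each pair $i<j$ and each variable $y$, there is a state *owned by $i$*. Its two actions lead to $y^{ij}$ and to $(\neg y)^{ij}$.
- *(Clause states)* For each pair $i<j$ and each clause $C$, there is a state *owned by $j$*. For each literal $\lambda$ of $C$, it has an action leading to $\lambda^{ij}$.

Every index owns at least one and at most $D$ states. The hub $h_i$ has a single action. With probability $\delta^i$ it *exits*, which means that it moves as action $i$ of $u$ did. Otherwise it moves to a uniformly random state owned by $i$.

Since $N$ and $\eta$ are fixed, the size and all denominators are polynomial in $|\Phi|$. From any state, a hub or an absorbing state is reached within two steps, and every hub exits with probability at least $\delta^N$. So $\mathcal M_\Phi$ is terminating.

### B.4 Reduction for Strict Formulas

We verify the two properties in Lemma 4.

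*(Satisfiable case)* Fix a satisfying assignment. Let each variable state choose its false literal, and let each clause state choose a true literal. Let $\lambda^{ij}$ move to $h_i$ if $\lambda$ is false and to $h_j$ if it is true.

Every state owned by $i$ then leads back to $h_i$. An execution that enters $h_i$ therefore exits there almost surely. This reproduces the values of $\rho$ exactly.

*(Unsatisfiable case)* Fix an MD scheduler. Draw an edge $i\to j$ if some state owned by $i$ leads to $h_j$ in two steps.

For every $i<j$, at least one of the edges $i\to j$ and $j\to i$ is present. Suppose not. Then the states $\lambda^{ij}$ chosen by variable states all lead to $h_i$, and those chosen by clause states all lead to $h_j$. These two sets of literals are thus disjoint. Making the literal chosen for each variable false makes the literal chosen for each clause true, contrary to unsatisfiability.

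Distinct bottom strongly connected components have no edge between them. So the graph has exactly one such component $H$, and $H$ is reachable from every vertex. Let $c=\min H$.

We can generate an execution by first running the Markov chain on hubs with exits disabled, and then tossing an independent exit coin at each visit. In this chain, each edge has probability at least $1/D$. From any hub, including $h_c$, the next visit to $h_c$ occurs within $N$ moves with probability at least $D^{-N}$. The expected number of moves until that visit is therefore at most $R$.

Each exit coin succeeds with probability at most $\delta$. So an exit before the first visit to $h_c$ has probability at most $R\delta$.

Let $\theta$ be the probability that an execution starting in $h_c$ exits at another hub. All hubs visited between two successive visits to $h_c$ have indices in $H\setminus\{c\}$. Their exit probabilities are at most $\delta^{c+1}$. A return to $h_c$ requires in particular that the coin at $h_c$ fails. Hence

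$$
\theta\le R\delta^{c+1}+(1-\delta^c)\,\theta ,
$$

which gives $\theta\le R\delta$.

From whichever hub it starts, an execution thus exits at $h_c$ with probability at least $1-2R\delta=1-\eta$. So the values of all initial states are within $\eta$ of their values in the switch under action $c$. This proves Lemma 4.

Now let $\varphi$ be strict and sensitive. By Theorem 1, some switch separates it through a routing $\rho$. Its state $u$ has at least two actions, since otherwise $\rho$ would be an MD scheduler.

The switch has finitely many MD schedulers and tuples of initial states, and $\psi$ holds for all of them. By strictness, there is a rational $0<\eta<1$ such that $\psi$ remains true when these values are perturbed by at most $\eta$.

Apply Lemma 4 with this switch, $\rho$ and $\eta$, all of which depend only on $\varphi$. If $\Phi$ is satisfiable, an MD scheduler of $\mathcal M_\Phi$ reproduces the violation caused by $\rho$. If $\Phi$ is unsatisfiable, then $\mathcal M_\Phi\models_{\rm md}\varphi$ by the choice of $\eta$.

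### B.5 Mapping for Single-Target Formulas

Without strictness, we need a gadget that makes no error. Let $a$ be the target. The MDP $\mathcal G_\Phi$ has the following states.

- There are an absorbing state $\top$ labeled $a$ and an absorbing state $\bot$. Only $\top$ has a label.
- For each variable $y_i$, a state $v_i$ chooses between the literal states $y_i$ and $\neg y_i$. Put $p=v_1$ and $v_{n+1}=\top$.
- Each literal state of $y_i$ chooses between *continuing* to $v_{i+1}$ and *returning* to a state $q$.
- The state $q$ moves to a uniformly random clause state. Each clause state chooses the state of one of its literals.

**Lemma 5.** *If $\Phi$ is satisfiable, some MD scheduler gives $(p,q)$ the values $(1,0)$. Otherwise, every MD scheduler gives them the values $(0,0)$ or $(1,1)$.*

*Proof.* Given a satisfying assignment, let each $v_i$ choose its false literal and each clause choose a true one. Let false literals continue and true literals return. Then $p$ reaches $\top$ surely, and $q$ never does.

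Now let $\Phi$ be unsatisfiable and fix an MD scheduler. Each excursion from $q$ ends in $\top$ or back in $q$ after boundedly many steps. Successive excursions are independent and identically distributed, so the value of $q$ is $0$ or $1$.

The path from $p$ is deterministic until it meets $q$ or $\top$. If it meets $q$, the two values agree. Otherwise $p$ has value $1$, and the path passes through one literal of every variable. The assignment that makes these literals false violates some clause. All literals of that clause lie on the path, so the clause state leads to $\top$. The value of $q$ is then positive, and hence equal to $1$. ■

Let $\varphi$ be single-target and sensitive. Fix $\mathcal M\models_{\rm md}\varphi$, a scheduler, and initial states $s_1,\dots,s_k$ whose rational values $z_1,\dots,z_k$ violate $\psi$.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be MD schedulers of $\mathcal M$ that minimize and maximize the probability of $a$ from all states. Let $l_i$ and $m_i$ be their values at $s_i$, so that $l_i\le z_i\le m_i$.

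Add to $\mathcal G_\Phi$ initial states $\tilde s_1,\dots,\tilde s_k$, with $\tilde s_i$ labeled $L(s_i)$. The state $\tilde s_i$ moves to $\top$, $p$, $q$ and $\bot$ with respective probabilities

$$
l_i,\qquad z_i-l_i,\qquad m_i-z_i,\qquad 1-m_i .
$$

If $a\in L(s_i)$, then $l_i=z_i=m_i=1$, so the label agrees with these probabilities. All probabilities in the resulting MDP are constants or $1/d$.

### B.6 Reduction for Single-Target Formulas

*(Satisfiable case)* Under the scheduler of Lemma 5, each $\tilde s_i$ has value $z_i$. So $\psi$ is violated.

*(Unsatisfiable case)* Under any MD scheduler, either every $\tilde s_i$ has value $l_i$ or every $\tilde s_i$ has value $m_i$. The profiles then form a subset of $\mathrm{Prof}(\sigma_{\min})$ or of $\mathrm{Prof}(\sigma_{\max})$. Both sets are good because $\mathcal M\models_{\rm md}\varphi$.

This completes the proof of Theorem 2. ■

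## Appendix C. Proof of Theorem 3

Let $f$ have $n$ variables and degree at most $e$. Define a polynomial in $k=2n+1$ variables by

$$
g(x_1,\dots,x_n,x'_1,\dots,x'_n,w)=w^e\, f\Big(\frac{x_1-x'_1}{w},\dots,\frac{x_n-x'_n}{w}\Big).
$$

Every rational vector has the form $(x-x')/w$ with all $x_i,x'_i,w$ rational and in $(0,1)$: take $x'_i=1/2$ and $w$ small. So $f$ has a rational zero iff $g$ has one in $(0,1)^k$.

Write $X_i=\mathbb P(\Diamond a_{\hat s_i})$, and let $\varphi$ have the body

$$
\Big(\bigwedge_{i=1}^k 0<X_i<1\Big)\Rightarrow g(X_1,\dots,X_k)\neq0 .
$$

If $g$ has no such zero, then no tuple of rational profiles violates the body, so $\varphi$ is not sensitive.

If $z$ is such a zero, take a switch with $k$ initial states labeled only $\mathit{init}$, and two unlabeled relays $r_0,r_1$. The $i$-th initial state enters $r_1$ with probability $z_i$ and $r_0$ otherwise. The two actions of $u$ emit $0$ and $1$.

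Under an MD scheduler, all values are $0$ or all are $1$, so the premise of the body is false. Routing $r_j$ to the action that emits $j$ produces the values $z$, which violate the body. So $\varphi$ is sensitive. ■

## Appendix D. Proof of Corollary 1

For item 1, apply Lemma 4 with $\eta=\varepsilon/2$ to Fig. 1 and the routing $r\mapsto\alpha$, $r'\mapsto\beta$. For item 2, apply it with $\eta=\varepsilon$ to the switch with six equally likely relays, routed to six different faces.

For item 3, membership in NP follows by guessing the scheduler. For hardness, use $\mathcal G_\Phi$ and let $\Delta$ be the value of $p$ minus the value of $q$. By Lemma 5, $\Delta=1$ is attainable if $\Phi$ is satisfiable. Otherwise $\Delta=0$ under every MD scheduler.

*Two states, one target.* For all comparisons except $\ge$, take $s=p$ and $s'=q$. For $\ge$, let $s$ move to $p$ or $\bot$, and let $s'$ move to $q$ or $\top$, with probability $1/2$ each. The difference of their values is $(\Delta-1)/2$.

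*One state, two targets.* Label $\top$ with both $a$ and $b$. Add a state $s_0$ that moves, with probability $1/2$ each, to a state labeled $b$ followed by $p$, or to a state labeled $a$ followed by $q$. From $s_0$, the probability of $a$ minus that of $b$ is $\Delta/2$.

- For $>$ and $\ne$, take $s=s_0$.
- For a difference of more than $\varepsilon$, let $s$ move to an absorbing state labeled only $a$ with probability $\varepsilon$, and to $s_0$ otherwise. The difference is $\varepsilon+(1-\varepsilon)\Delta/2$.
- For $\ge$, let $s$ move to an absorbing state labeled only $b$ with probability $1/3$, and to $s_0$ otherwise. The difference is $(\Delta-1)/3$.

In every case the comparison holds for $\Delta=1$ and fails for $\Delta=0$. All probabilities are constants or $1/d$, so the hardness is strong. ■

## Appendix E. Proof of Theorem 4

Take one unknown $X_v$ for each state $v$, and one further unknown $X_*$. For each state $v$ and each enabled action $\alpha$, define the linear form

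$$
f_{v,\alpha}=\begin{cases}
X_v-X_* & \text{if } a\in L(v),\\
X_v & \text{if } a\notin L(v)\text{ and } v \text{ is absorbing},\\
X_v-\sum_{w}\mathbf P(v,\alpha,w)X_w & \text{otherwise.}
\end{cases}
$$

Fix an MD scheduler $\sigma$. Since the MDP is terminating, a state of one of the first two kinds is reached almost surely. So for each value of $X_*$, the $|S|$ equations $f_{v,\sigma(v)}=0$ have the unique solution

$$X_v=X_*\cdot\Pr\nolimits^\sigma_v(\Diamond a).$$

Their common kernel is thus a line in a space of dimension $|S|+1$, and the forms are linearly independent. Adding the form $X_s-X_{s'}$ preserves independence iff this form does not vanish on the line. That happens iff $\Pr^\sigma_s(\Diamond a)\ne\Pr^\sigma_{s'}(\Diamond a)$.

Group the forms into $|S|+1$ blocks: one block for each state $v$, containing its forms $f_{v,\alpha}$, and one block containing only $X_s-X_{s'}$. Some MD scheduler distinguishes $s$ from $s'$ iff one can select one form from each block so that the selected forms are linearly independent.

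Such a selection is a common independent set of size $|S|+1$ in a partition matroid and a linear matroid over $\mathbb Q$. By Edmonds' theorem [9], a largest common independent set of two matroids can be found in polynomial time, given polynomial-time independence tests. Gaussian elimination provides the test for the linear matroid. ■
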